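# A Doubly Exponential Step-size and the Exact Complexity of Predetermined Gradient Descent in Singular Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ho, Ren, Sanghavi, Sarkar and Ward showed that gradient descent with exponentially increasing step sizes converges linearly when the loss is equally flat in every direction. We determine how fast any step-size sequence fixed in advance can be at such minima, and at minima that also have strongly convex directions. When the leading term of the loss is known up to scale and rotation, a predetermined schedule converges *doubly exponentially* from all but an arbitrarily small fraction of nearby starting points. This is impossible for a quadratic of unknown curvature. When strongly convex directions are present, the same idea gives a linear rate, in particular at every finite-order minimum whose Hessian has corank one. The optimal numbers of iterations for accuracy $\epsilon$ in these two cases are $\Theta(\log\log(1/\epsilon))$ and $\Theta(\log(1/\epsilon))$. For an unknown leading term they become $\Theta(\log(1/\epsilon))$ and $\Theta(\log^2(1/\epsilon))$. As a consequence, $O(\log\log n)$ iterations suffice in the over-specified symmetric Gaussian mixture and the zero-signal generalized linear model, and $O(\log n)$ suffice in smooth likelihood models with a corank-one singularity of finite order. In all these models the last iterate lands strictly inside the usual statistical radius.

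## 1 Introduction

Gradient descent (GD) minimizes a loss $f:\mathbb R^d\to\mathbb R$ through the updates

$$\theta^{t+1}=\theta^t-\eta_t\nabla f(\theta^t).$$

We call the schedule $(\eta_t)$ *predetermined* if it is fixed before any value or gradient of $f$ is seen. In singular statistical models, the Hessian of the population loss is degenerate at the true parameter $\theta^*$. A constant step size then needs polynomially many iterations in the sample size $n$.

Ho et al. [1] proposed exponential step-size gradient descent (EGD), $\eta_t=\eta\beta^{-t}$. For homogeneous losses it reaches the statistical radius in $O(\log n)$ iterations, as do Newton's method [2] and the Polyak step size [3]. Two questions remain. Is exponential growth the best a schedule can do? And what happens when the Hessian is singular but not zero? The second case includes the stochastic frontier model, one of the motivating examples of [1], and there EGD becomes unstable.

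The best general result we know for the second case uses feedback. Davis, Drusvyatskiy and Jiang [4] alternate blocks of short steps with Polyak steps and obtain $O(\log^2(1/\epsilon))$ iterations under fourth-order growth; see also [5, 6]. Over all smooth convex functions, predetermined schedules achieve only polynomial rates [7, 8].

**Why a schedule can be superlinear.** Take $f(\theta)=a\theta^4/4$ with $a>0$ unknown. Write $\theta=ru/\sqrt a$, where $r$ is a number kept by the schedule. Take a step of size $\frac h{1+h}r^{-2}$ and replace $r$ by $r/(1+h)$. The effect on $u$ is

$$u\leftarrow u-h(u^3-u),$$

and $a$ has disappeared. EGD keeps $h$ small and constant, which drives $u$ to $\pm1$. The curvature at the iterate therefore approaches $3r^2$, a number the schedule knows without measuring it.

This knowledge can be used in two ways. The choice $h=1/2$ squares the distance from $u$ to $\pm1$. Once that distance is tiny, a very large $h$ is safe, and it divides $r$ by $1+h$. Alternating the two choices gives *doubly exponential step-size gradient descent* (DEGD).

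Several ingredients have precedents. Trading an exponential schedule for a quadratic term in the loss is an idea of Li and Arora [9]. The map $u\mapsto(3u-u^3)/2$ is the Newton–Schulz iteration [10]. Lengthening a step by slightly less than the factor that would hit a singular root is the device of Kelley and Suresh [11] for Newton's method. Short steps that restore a ravine between long steps appear in [4], and for separable multiscale problems in [12]. What we add is that the dynamics itself supplies the curvature information, together with lower bounds showing when this helps.

**Contribution.** Our results fall into three parts.

**1. Superlinear and linear rates without feedback.** DEGD converges doubly exponentially when all directions are flat, and linearly when there are also regular, that is, strongly convex, directions. Convexity is not required. One schedule serves any finite list of admissible leading terms, and almost every leading term is admissible.

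**2. Matching lower bounds.** The optimal iteration counts over all predetermined real step sizes are as follows.

| Leading term in the flat directions | No regular directions | With regular directions |
|---|---|---|
| Admissible, known up to scale and rotation | $\Theta(\log\log(1/\epsilon))$ | $\Theta(\log(1/\epsilon))$ |
| Unknown within a compact family (worst case) | $\Theta(\log(1/\epsilon))$ | $\Theta(\log^2(1/\epsilon))$ |

Thus EGD is optimal in the lower left cell. Both statistical examples of [1], however, lie in the upper left cell.

**3. Parameter estimation.** In those two examples, the iteration count drops from $\log n$ to $\log\log n$. For corank-one likelihood models, where the maximum likelihood estimator has error $n^{-1/(2p)}$, DEGD attains error $n^{-1/(p+1)}$ in $O(\log n)$ iterations.

**Organization.** Section 2 gives the optimization rates, Section 3 the lower bounds, and Section 4 the statistical rates. Proofs are in Appendices A and B. Appendix C treats the inhomogeneous example left open in [1].

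**Notation.** $\|\cdot\|$ denotes the Euclidean or operator norm. Positive constants $C,c$ may change from line to line.

## 2 Optimization Rate of the DEGD Algorithm

Write $\theta-\theta^*=(x,y)\in\mathbb R^k\times\mathbb R^m$ in an orthonormal frame unknown to the algorithm. There are $k\ge0$ regular directions and $m\ge1$ flat ones. A *shape with exponent $\alpha$* is a homogeneous polynomial $P$ on $\mathbb R^m$, of degree $\alpha+2\ge4$, that is positive away from the origin.

The following assumptions cover both population and sample losses. They involve a constant $L\ge1$ and a *resolution* $\sigma\ge0$, which is zero for population losses. The loss $F$ is $C^2$ on $\{\|x\|,\|y\|\le1/L\}$, and the inequalities are required on that set.

**(A.1) (Regular directions)**

$$L^{-1}I\preceq\nabla^2_{xx}F\preceq LI,\qquad \|\nabla^2_{xy}F\|\le L(\|x\|+\|y\|+\sigma),\qquad \|\nabla_xF(0,0)\|\le L\sigma^2 .$$

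**(A.2) (Flat directions)** For some shape $P$ and some $a\in[1/L,L]$, the profile $G(y)=\min_{\|x\|\le 1/L}F(x,y)$ satisfies

$$\|\nabla G(y)-a\nabla P(y)\|\le L(\|y\|+\sigma)^{\alpha+2}.$$

When $k=0$, (A.1) is empty and $G=F$.

For a smooth loss, take the flat directions to be the kernel of the Hessian at the minimizer. The assumptions then hold with $\sigma=0$ whenever the first nonconstant Taylor term of the profile is positive away from zero. This covers smooth homogeneous losses in the sense of [1], degenerate isolated minimizers with fourth-order growth, and corank-one minimizers of any finite order.

Starting points lie in $D_\rho=\{\|x\|,\|y\|\le\rho\}$.

### 2.1 When the shape is known

For a shape $P$, put

$$Q(u)=P(u)-\tfrac12\|u\|^2,\qquad M=\{u:\nabla Q(u)=0,\ \nabla^2Q(u)\succeq0\}.$$

We call $P$ *admissible* if two conditions hold:

- $M$ is a finite disjoint union of compact submanifolds, and the kernel of $\nabla^2Q$ at each point of $M$ is the tangent space there.
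- The nonzero eigenvalues of $\nabla^2Q$ along $M$ form a finite set $\Lambda$.

The *isotropic* shape $\|y\|^{\alpha+2}/(\alpha+2)$ is admissible, with $M$ the unit sphere and $\Lambda=\{\alpha\}$. When $m=1$, it is the only shape up to scale. The matrix shape $\frac14\|YY^\top\|_F^2$ is admissible, with $M$ a Stiefel manifold and $\Lambda=\{2\}$.

In fact almost every shape is admissible. The map $(P,u)\mapsto\nabla P(u)-u$ is a submersion for $u\ne0$, and $\nabla^2Q(0)=-I$. By parametric transversality, all critical points of $Q$ are nondegenerate for almost every $P$. They form a compact set, so there are finitely many.

**The schedule.** Keep a *reference radius* $r$, initially $\rho$. A *move with parameter $h>0$* is a gradient step of size $\frac h{1+h}r^{-\alpha}$, followed by the update $r\leftarrow r/(1+h)$. A *sweep* consists of one move with $h=1/\lambda$ for each $\lambda\in\Lambda$. Fix $q\in(1,5/4]$ and put $r_j=\rho^{q^j}$.

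- **Stage 0.** Make $K$ moves with a small parameter $h_0$; this is EGD. Then make $\lceil\log_2\log(1/\rho)\rceil$ sweeps, and then the move that sets $r=r_1$.
- **Stage $j\ge1$.** Make one sweep, and then the move that sets $r=r_{j+1}$.

The last move of a stage is its *jump*. The constants $K$ and $h_0$ are chosen in the proof.

For a list of shapes, $\Lambda$ is the union of their eigenvalue sets and $\bar\alpha$ is the largest exponent. Stages belonging to different exponents are merged as described in Appendix A.2. The *padded* schedule inserts

$$N_j=\lceil4L^2(\bar\alpha+2)^2\log(1/r_j)\rceil$$

steps of size $1/L$ before each move of stage $j$.

**Theorem 1.** *Fix a finite list of admissible shapes, $L\ge1$ and $\delta\in(0,1)$. There are $q,h_0,K$ such that the following holds for every sufficiently small $\rho$, with constants $C,c>0$ that do not depend on the loss or on $k$.*

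*Let $f$ satisfy (A.1)–(A.2) with $\sigma=0$ and a shape from the list. For all starting points in $D_\rho$ outside a set of relative volume at most $\delta$, and for all $t$:*

*(a) if $k=0$, DEGD satisfies $\|\theta^t-\theta^*\|\le C\exp(-ce^{ct})$;*

*(b) for every $k$, padded DEGD satisfies $\|\theta^t-\theta^*\|\le Ce^{-ct}$.*

*For isotropic shapes, every starting point in $D_\rho$ with $\|y^0\|\ge\delta\rho$ is allowed, and neither the schedule nor the constants depend on the dimension.*

The proof is in Appendix A.2. We draw out several consequences.

**Corank one.** Let the list contain $y^{2p}/(2p)$ for $2\le p\le\bar p$. A single schedule then converges linearly at all corank-one minimizers of order at most $2\bar p$ with constant $L$. This includes curved, nonconvex valleys such as $(x-y^2)^2+y^{100}$. For corank one, this removes a logarithm, the fourth-order restriction and the need for the optimal value from the guarantee of [4]. The price is the exceptional set of starting points.

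**Regular minima.** The padded schedule also converges linearly when there are no flat directions. A padded move of stage $j$ with long step $\eta$ then multiplies the error by at most $e^{-N_j/L^2}(1+L\eta)\le r_j$.

**Diagonal losses.** For $f=\sum_ia_i\theta_i^{2p_i}/(2p_i)$ with integers $2\le p_i\le\bar p$ and $a_i\in[1/L,L]$, each coordinate is an instance of part (a). If $\delta\rho\le|\theta_i^0|\le\rho$, the linear rate of [1] becomes doubly exponential.

**The exceptional set is necessary in (a).** On $y^4/4$, the largest error over all starting points in $[0,\rho]$ falls by at most a factor $8$ per step, whatever the step size. The argument is that of Step 2 in Appendix A.3.

### 2.2 When the shape is unknown

Without $\Lambda$ there is no sweep, but exponential growth still works. The next result extends EGD to nonconvex losses with regular directions. It is a feedback-free analogue of [4] for isolated minimizers.

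**Proposition 1.** *Fix $L$ and a compact set of shapes with a common exponent. For sufficiently small $\rho$, there is a predetermined schedule that reaches accuracy $\epsilon$ from every point of $D_\rho$, on every loss satisfying (A.1)–(A.2) with $\sigma=0$ and one of these shapes. It uses $O(\log(1/\epsilon))$ iterations if $k=0$, and $O(\log^2(1/\epsilon))$ otherwise.*

The proof is in Appendix B.1.

## 3 Lower Bounds for Predetermined Schedules

Let $\mathcal G$ consist of the functions $P_\mu+R$ on $\mathbb R^2$, where

$$P_\mu(y)=\tfrac14y_1^4+\tfrac\mu2y_1^2y_2^2+\tfrac14y_2^4,\qquad\mu\in[2,3],$$

and $R$ is smooth with $\|\nabla R(y)\|\le\|y\|^3\min\{\|y\|,1/2\}$. The origin is the only critical point of each of these functions.

**Theorem 2.** *Fix $\rho\in(0,1/3]$ and let $\epsilon$ be sufficiently small. Suppose real step sizes $\eta_0,\dots,\eta_{T-1}$ give $\|\theta^T-\theta^*\|\le\epsilon$ on every loss in one of the following families.*

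*(a) The losses $aP(y)$, $a\in[1,2]$, for a fixed shape $P$ and a fixed $y^0\ne0$. Then $T\ge c\log\log(1/\epsilon)$.*

*(b) The losses $\lambda x^2/2+P(y)$, $\lambda\in[2,3]$, with $x^0=\rho$. Then $T\ge c\log(1/\epsilon)$.*

*(c) The losses $g\in\mathcal G$, with $y^0=(\rho,0)$. Then $T\ge c\log(1/\epsilon)$.*

*(d) The losses $\lambda x^2/2+g(y)$, $\lambda\in[2,3]$, $g\in\mathcal G$, with $x^0=\rho$ and $y^0=(\rho,0)$. Then $T\ge c\log^2(1/\epsilon)$.*

The proof is in Appendix A.3. All four families satisfy (A.1)–(A.2) with $L=3$ and $\sigma=0$, so this establishes the table in Section 1.

**On the source of hardness.** Each $P_\mu$ is admissible, with $\Lambda=\{2,\mu-1\}$, and the starting point lies on a ray through $M$. Such a point need not be excluded in Theorem 1. If $\mu$ were known, that theorem would therefore solve (c) in $O(\log\log(1/\epsilon))$ steps and (d) in $O(\log(1/\epsilon))$ steps. The whole gap between the two rows comes from one unknown shape parameter.

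**On the scope.** The step sizes may be negative or arbitrarily large, and intermediate iterates may go anywhere. As in (A.2), the remainder $R$ is constrained only through its gradient.

## 4 Statistical Rate of the DEGD Algorithm

For a sample loss, the schedule must stop at the resolution. Given $0<\sigma\le\rho^2$, choose $q\in[1.1,1.25]$ and an integer $j_*\ge1$ with $r_{j_*}=\sigma$. This is possible because $1.1^2\le1.25$. *Truncated DEGD* ends with stage $j_*$, whose jump is replaced by a step of size $r^{-\alpha}$. It is padded if $k\ge1$.

**Theorem 3.** *Fix an admissible shape, $L$ and $\delta$. Take $h_0$, $K$, a sufficiently small $\rho$ and the starting points as in Theorem 1. If $F$ satisfies (A.1)–(A.2) with $0<\sigma\le\rho^2$, then the last iterate of truncated DEGD satisfies*

$$\|\theta^T-\theta^*\|\le C\sigma^2 .$$

*Here $T\le C\log\log(1/\sigma)$ if $k=0$, and $T\le C\log(1/\sigma)$ otherwise.*

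The proof is in Appendix A.4. No algorithm can improve the order $\sigma^2$ under these assumptions, since the single function $\theta^4/4$ satisfies them with both $\theta^*=c\sigma^2$ and $\theta^*=-c\sigma^2$.

### 4.1 Homogeneous models

Let $k=0$, and let the population loss $f$ satisfy (A.2) with $\sigma=0$ and an admissible shape. The stability assumption (W.2) of [1] gives, near $\theta^*$,

$$\|\nabla f_n(\theta)-\nabla f(\theta)\|\le\varepsilon_n\|\theta-\theta^*\|^\gamma,\qquad0\le\gamma\le\alpha. \tag{1}$$

Then the sample loss $f_n$ satisfies (A.2) with constant $L+1$ and $\sigma=\varepsilon_n^{1/(\alpha+2-\gamma)}$. Theorem 3 yields the following.

**Corollary 1.** *On the event (1), for small $\varepsilon_n$, truncated DEGD has error $O(\varepsilon_n^{2/(\alpha+2-\gamma)})$ after $O(\log\log(1/\varepsilon_n))$ iterations.*

For comparison, the guarantee in [1] is error $\varepsilon_n^{1/(\alpha+1-\gamma)}$ for the best of $O(\log(1/\varepsilon_n))$ iterates.

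**The two models of [1].** Both are isotropic at $\theta^*=0$.

- In the regression $Y=(X^\top\theta^*)^p+\text{noise}$, with $p\ge2$ and Gaussian design, the population loss is a constant plus a multiple of $\|\theta\|^{2p}$.
- In the mixture $\frac12\mathcal N(-\theta,I)+\frac12\mathcal N(\theta,I)$, we have $\nabla f(\theta)=\theta-\mathbb E[X\tanh(X^\top\theta)]=\|\theta\|^2\theta+O(\|\theta\|^5)$.

By [1, Appendices C and D], (1) holds with probability $1-\delta$ and $\varepsilon_n=C\sqrt{(d+\log(1/\delta))/n}$. In the regression, $\gamma=p-1$, provided $n\ge C(d\log(d/\delta))^{2p}$. In the mixture, $\gamma=1$, provided $n\ge Cd\log(1/\delta)$. For fixed $\delta$ and small $d/n$, we obtain the following errors.

| Model | EGD, $O(\log(n/d))$ iterations | DEGD, $O(\log\log(n/d))$ iterations |
|---|---|---|
| Regression | $(d/n)^{1/(2p)}$ | $(d/n)^{1/(p+1)}$ |
| Mixture | $(d/n)^{1/4}$ | $(d/n)^{1/3}$ |

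### 4.2 Fisher information of corank one

Let $Z_1,\dots,Z_n$ be i.i.d. with density $\pi_{\theta^*}$ from a model $\{\pi_\theta\}$. Put $\ell(\theta;z)=-\log\pi_\theta(z)$. Let $f_n$ be its sample average and $f$ its expectation.

**Theorem 4.** *Assume the following.*

- *Near $\theta^*$, $\ell$ is smooth in $\theta$, and $\ell$ and each of its derivatives are dominated by square-integrable functions.*
- *The matrix $\nabla^2f(\theta^*)$ has rank $d-1$.*
- *The first nonzero derivative of the profile of $f$ at $0$ has finite order. This order is necessarily $2p$ for some $p\ge2$.*

*Fix $\delta\in(0,1)$, a sufficiently large $L$ and a sufficiently small $\rho$. For all large $n$, with probability at least $1-\delta$, truncated DEGD on $f_n$ with $\sigma=n^{-1/(2p+2)}$ satisfies*

$$\|\theta^T-\theta^*\|\le Cn^{-1/(p+1)},\qquad T\le C\log n,$$

*from every starting point in $D_\rho$ with $|y^0|\ge\delta\rho$. The schedule depends on the model only through $p$ and $L$.*

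The proof is in Appendix B.2.

**Examples.** This is the setting of Rotnitzky et al. [13], in which the maximum likelihood estimator has rate $n^{-1/(2p)}$. It includes the normal–half-normal stochastic frontier model at zero inefficiency, where $p=3$ [14]. It also includes the univariate symmetric Gaussian mixture with unknown variance, where $p=4$ [15].

**On the smaller radius.** The improved accuracy is a statement at the singular parameter. The last step extrapolates from a radius at which the gradient is still reliable, using the known order of flatness. It does not contradict minimax bounds over neighborhoods that also contain regular parameters.

## 5 Conclusion

At a flat minimum, an increasing schedule forces the curvature at the iterate to a known value. Exploiting this gives doubly exponential convergence for homogeneous losses of known shape, and linear convergence when regular directions are added. Both rates are optimal, and one unknown shape parameter is enough to lose them. Our results are local. We have not classified losses with several coupled orders of flatness, although Appendix C shows that the method reaches the example of this kind posed in [1].

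---

# Supplement

## A Proofs of Key Results

### A.1 The effect of one move

**Lemma 1.** *Fix $B\ge1$, and let $r$ be sufficiently small. Let $F$ satisfy (A.1)–(A.2) with $\sigma\le Br$. Start from $(x,y)$ with $\|x\|\le r$ and $\|u\|\le B$, where $u=a^{1/\alpha}y/r$.*

*Take $N\le1/r$ steps of size $1/L$, where $N\ge2L^2(\alpha+1)\log(1/r)$ if $k\ge1$. Then take one step of size $sr^{-\alpha}$ with $0\le s\le1$. All points visited have norm $O(r)$, and the endpoint satisfies*

$$\|x^+\|=O(r^2),\qquad a^{1/\alpha}y^+/r=u-s\nabla P(u)+O(r).$$

*The constants depend only on $B$, $L$, $\alpha$ and bounds on the derivatives of $P$ on the unit ball.*

*Proof.* For $\|y\|\le2LBr$, (A.1) gives $\|\nabla_xF(0,y)\|=O(r^2)$. By strong convexity, the minimizer $\phi(y)$ of $F(\cdot,y)$ has norm $O(r^2)$, so it is interior. The implicit function theorem gives $\|D\phi\|=O(r)$ and $\nabla G(y)=\nabla_yF(\phi(y),y)$.

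Put $v=x-\phi(y)$. In the region $\|v\|\le2r$, $\|y\|\le2LBr$, we have

$$\nabla_xF=Av,\qquad\nabla_yF=a\nabla P(y)+O(r^{\alpha+2}+r\|v\|), \tag{2}$$

where $A$ is symmetric with spectrum in $[1/L,L]$. A short step therefore changes $y$ by $O(r^{\alpha+1}+r\|v\|)$, and

$$\|v^+\|\le(1-L^{-2})\|v\|+Cr\,(r^{\alpha+1}+r\|v\|)\le\Big(1-\frac1{2L^2}\Big)\|v\|+Cr^{\alpha+2}.$$

Hence $\|v_t\|\le(r+Cr^2)e^{-t/(2L^2)}+Cr^{\alpha+2}$. The total change in $y$ is $O(Nr^{\alpha+1}+r^2)=O(r^2)$, because $\alpha\ge2$. By induction, the iterates stay in the region where (2) holds.

After the short steps, $\|v\|=O(r^{\alpha+2})$. The long step thus changes $x$ by $O(r^2)$. It changes $y$ by $-sr^{-\alpha}a\nabla P(y)+O(r^2)$, where $y$ may be taken to be the initial value because $r^{-\alpha}\nabla P$ is $O(1)$-Lipschitz in the region. Homogeneity of $\nabla P$ gives the stated formula. ∎

Take $s=h/(1+h)$, and normalize the endpoint by the new radius $r/(1+h)$. A move then acts as

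$$u^+=u-h\nabla Q(u)+O\big((1+h)r\big). \tag{3}$$

**An invariant ball.** Choose $B\ge L+1$ so large that

$$\langle\nabla Q(u),u\rangle=(\alpha+2)P(u)-\|u\|^2\ge1\quad\text{whenever }\|u\|\ge B-1.$$

Then choose $h_0$ with $h_0(\|\nabla Q\|+\|\nabla Q\|^2+\|\nabla^2Q\|)\le1/2$ on $\{\|u\|\le B\}$.

The map $\Psi(u)=u-h_0\nabla Q(u)$ sends this ball into a strictly smaller ball. Indeed, $\|\Psi(u)\|\le B-1/2$ if $\|u\|\le B-1$, and $\|\Psi(u)\|^2\le B^2-h_0$ otherwise. These choices can be made uniformly over a finite list of shapes, or over a compact set with a common exponent.

### A.2 Proof of Theorem 1

Write $e=\operatorname{dist}(u,M)$. Throughout, $o(1)$ refers to $\rho\to0$, uniformly in the stage. Constants do not depend on $\rho$ until Step 5.

**Step 1: Estimates near $M$.** Since $\nabla Q$ vanishes on $M$, (3) shows that every move satisfies

$$e^+\le(1+Ch)e+C(1+h)r. \tag{4}$$

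Let $z\in M$ be nearest to $u$, so that $u-z$ is normal to $M$ at $z$. A move with $h=1/\lambda$ gives

$$u^+-z=\big(I-\lambda^{-1}\nabla^2Q(z)\big)(u-z)+O(\|u-z\|^2+r).$$

Keep $z$ fixed during a sweep. The product of these matrices over $\lambda\in\Lambda$ annihilates the normal space. So there are $e_0>0$ and $C_1\ge1$ such that a sweep started with $e\le e_0$ stays within distance $1/2$ of $M$ and ends with

$$e^+\le C_1(e^2+r). \tag{5}$$

We may assume $e_0\le1/(6C_1)$.

**Step 2: Entering the neighborhood of $M$.** We use two published facts about GD with a constant step smaller than the inverse of a Hessian bound. For an analytic function, every bounded orbit converges to a critical point [16]. On an open, convex, forward-invariant set, the starting points whose orbits converge to critical points with a negative Hessian eigenvalue form a null set [17].

Thus almost every $\Psi$-orbit in the ball converges to $M$. The linearization in Step 1, with $h_0$ in place of $1/\lambda$, shows that $\Psi$ contracts the distance to $M$ near $M$. So the basin of $M$ is open, and the approach to $M$ is uniform on its compact subsets.

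Choose a compact subset $U$ of the basin that misses very little of the volume of $\{\|u\|\le L\}$. Since $a\in[1/L,L]$, we can arrange that $u^0=a^{1/\alpha}y^0/\rho\in U$ outside a fraction $\delta$ of $D_\rho$. Choose $K$ so that $\Psi^K(U)$ lies within $e_0/2$ of $M$.

By (3) and continuity, the first $K$ moves stay in the ball and end with $e\le e_0$, once $\rho$ is small. This remains true if $u^0$ is first perturbed by $o(1)$.

For an isotropic shape, $\Psi$ acts on $\|u\|$ by the increasing map $t\mapsto t(1+h_0-h_0t^\alpha)$ of $[0,B]$. We may then take $U=\{\delta/L\le\|u\|\le L\}$. All derivative bounds used above are independent of $m$.

**Step 3: Induction for one exponent.** We claim that

$$e\le2C_1r_j\quad\text{just before the jump of stage }j. \tag{6}$$

For $j=0$, put $E=2C_1e$, which starts at most $1/3$. By (5), each sweep gives $E^+\le\max\{E^2,4C_1^2\rho\}$. In particular, $e\le e_0$ is preserved. After $\lceil\log_2\log(1/\rho)\rceil$ sweeps we have $E\le4C_1^2\rho$, which is (6).

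Before the jump of stage $j$, the radius lies between $r_j/\log^C(1/\rho)$ and $r_j$. So the jump has $h>0$ and $1+h\le r_j^{1-q}$. By (4), (6) and $q\le5/4$, it ends with

$$e\le Cr_j^{2-q}\le Cr_{j+1}^{3/5}. \tag{7}$$

The next sweep gives $e\le C_1(Cr_{j+1}^{6/5}+r_{j+1})\le2C_1r_{j+1}$. This proves (6).

The hypotheses of Lemma 1 hold throughout this induction. The point $u$ stays in the ball. Every move of stage $j$ is made at a radius in $[r_j^2,r_j]$, so $N_j$ is in the required range. After a move at radius $r$ we have $\|x\|\le Cr^2$, which is below the next radius.

**Step 4: Several exponents.** Choose $q$ so that no ratio of two different exponents is an integer power of $q$. Any two of the numbers $\alpha q^j$ then differ by a factor of at least $1+c$.

Run the stages $(\alpha,j)$ of all exponents in increasing order of $\alpha q^j$. Keep one reference radius per exponent, and let the long step $\eta$ of every move update each of them by $r\leftarrow r(1-\eta r^\alpha)$. A move belonging to another exponent is then also a move for $\alpha$, with $h/(1+h)=\eta r^\alpha$.

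Consider the period during which $\alpha$ waits for its stage $j$. It contains boundedly many stages $(\alpha',j')$, and hence $O(\log(1/r_j))$ moves. Each of these stages has $q^j/\bar\alpha\le q^{j'}\le\bar\alpha q^j$. Its padding therefore meets the conditions of Lemma 1 at radii in $[r_j/2,r_j]$.

Suppose, by induction along the merged order, that stage $(\alpha',j')$ starts at a radius in $[r_{j'}/2,r_{j'}]$. Its step sizes are then at most

$$r_{j'}^{-\alpha'}\log^C(1/\rho)\le r_j^{-\alpha/(1+c)}\log^C(1/r_j).$$

So the parameters $h$ seen by $\alpha$ while it waits sum to $o(1)$. Its radius stays in $[r_j/2,r_j]$, which continues the induction.

If $j=0$, (3) shows that waiting changes $u$ by $o(1)$, which Step 2 allows. If $j\ge1$, (4) shows that waiting replaces $e$ by at most $2e+O(r_j\log(1/r_j))$. This changes only the constant in (7), so (6) still holds.

**Step 5: Counting iterations.** By Lemma 1, all iterates after stage $j-1$ of the true exponent are within $Cr_j=C\rho^{q^j}$ of $\theta^*$. That stage ends within $Cj$ iterations without padding, and within $C\sum_{i\le j}q^i\le Cq^j$ iterations with padding. These two counts give (a) and (b). ∎

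### A.3 Proof of Theorem 2

We use two classical inequalities for a real polynomial $H$ of degree at most $D$, due to Chebyshev and Bernstein respectively [18]:

$$|H(0)|\le6^D\max_{[1,2]}|H|,\qquad|H'(0)|\le D\max_{[-1,1]}|H|.$$

We also use the following fact. For any reals $s_1,\dots,s_N$, there is $\lambda\in[2,3]$ with

$$\prod_i|1-\lambda s_i|\ge33^{-N}\prod_i\max\{1,|s_i|\}. \tag{8}$$

To see this, average the logarithm over $\lambda$. If $|s|\le1/6$, then $|1-\lambda s|\ge1/2$. Otherwise,

$$\int_2^3\log|1-\lambda s|\,d\lambda\ge\log|s|+2\int_0^{1/2}\log t\,dt\ge\log\frac{\max\{1,|s|\}}{33}.$$

**Parts (a) and (b).** In (a), $\langle y^T,y^0\rangle$ is a polynomial in $a$ of degree at most $(\alpha+2)^T$. It equals $\|y^0\|^2$ at $a=0$. Chebyshev's inequality gives $\epsilon\ge\|y^0\|\,6^{-(\alpha+2)^T}$, which proves (a).

In (b) and (d), $x^T=\rho\prod_t(1-\lambda\eta_t)$. By (8),

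$$T\log33\ge\log(\rho/\epsilon)+\sum_t\log\max\{1,|\eta_t|\}. \tag{9}$$

This proves (b).

**Parts (c) and (d).** We may assume that all steps are nonzero and that $T\le\log^3(1/\epsilon)$. Put $\nu=\epsilon^{1/16}$. Call a step *long* if $|\eta_t|>1/\nu$, and *short* otherwise. Let $N$ be the number of long steps.

We show that success on $\mathcal G$ forces $100^N>1/\nu$. Part (c) then follows from $T\ge N$. Part (d) follows from (9), whose sum is at least $N\log(1/\nu)$.

Suppose instead that $100^N\le1/\nu$. Direct calculation gives

$$\|w\|^3\le\|\nabla P_\mu(w)\|\le3\|w\|^3,\qquad\|\nabla^2P_\mu(w)\|\le6\|w\|^2.$$

*Step 1: The schedule must tolerate small errors.* Let $\chi$ be a smooth cutoff with values in $[0,1]$, supported in the unit ball and equal to $1$ near $0$. Put $\kappa=1/(2+2\|\nabla\chi\|_\infty)$. For fixed $\mu$, a *pseudo-orbit* is a sequence with $w_0=(\rho,0)$ and

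$$w_{t+1}=w_t-\eta_t\big(\nabla P_\mu(w_t)+\xi_t\big),\qquad\xi_t=\kappa\|w_t\|^3\min\{\|w_t\|,\tfrac12\}\,\zeta_t,\quad\|\zeta_t\|\le1.$$

We claim that every pseudo-orbit has $\|w_T\|\le\epsilon$. If one does not, all its points are nonzero. Perturbing the $\zeta_t$ slightly, one at a time, makes its points distinct while keeping $\|w_T\|>\epsilon$. For small $\iota>0$, put

$$R(w)=\sum_{t<T}\chi\big((w-w_t)/\iota\big)\langle\xi_t,w-w_t\rangle .$$

Then $P_\mu+R\in\mathcal G$, and the pseudo-orbit is its exact GD orbit. This contradicts success on $\mathcal G$.

Let $\mathcal R_t$ be the set of time-$t$ points of pseudo-orbits. It is compact and connected. It contains the error-free point $(p_t,0)$, where $p_{t+1}=p_t-\eta_tp_t^3$ does not depend on $\mu$. Since $p_0=\rho$ and $|p_T|\le\nu^{16}$, there is $\tau$ with

$$|p_{\tau-1}|\ge\nu^4,\qquad|p_t|<\nu^4\quad\text{for all }t\ge\tau.$$

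*Step 2: From time $\tau$ on, all pseudo-orbits have norm below $\nu^2/2$.* Suppose that $t\ge\tau$ and that $\mathcal R_t$ contains a point of norm at least $b$, where $4\nu^4\le b\le\nu^2$. By connectedness, it contains points of norms $b$ and $b/4$. Apply the next step without error.

- If the step is short, the point of norm $b$ keeps norm at least $(1-3\nu^3)b$.
- If it is long and $|\eta_t|b^2\ge2$, that point moves by at least $2b$, so its new norm is at least $b$.
- If it is long and $|\eta_t|b^2<2$, the point of norm $b/4$ moves by at most $3b/32$, so its new norm is at least $b/8$.

Starting from $b=\nu^2/2$, these lower bounds never fall below $8^{-N}\nu^2/4\ge4\nu^4$. So $\mathcal R_T$ would contain a point of norm greater than $\epsilon$, contrary to Step 1.

*Step 3: Removing the short steps.* For $z\in[-1,1]$, define $W_\tau(z)=(p_\tau,\nu^{12}z)$ and

$$W_{t+1}=\begin{cases}W_t&\text{if step $t$ is short},\\ W_t-\eta_t\nabla P_\mu(W_t)&\text{if step $t$ is long}.\end{cases}$$

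We construct a pseudo-orbit such that, for $t\ge\tau$,

$$\|W_t\|\le\nu^2,\qquad\|w_t-W_t\|\le\omega_t\|W_t\|^2,\qquad\omega_t=4\nu^4+24\nu(t-\tau). \tag{10}$$

Note that $\omega_T\to0$ as $\epsilon\to0$.

If $|p_\tau|\ge\nu^4/2$, take $w_\tau=(p_\tau,0)$. Otherwise $|\eta_{\tau-1}p_{\tau-1}^3|\ge\nu^4/2$. The error allowed in step $\tau-1$ then covers a disc of radius $\kappa\nu^8/2\ge\nu^{12}$, and we take $w_\tau=W_\tau$. In both cases (10) holds at time $\tau$.

At a short step, take $\xi_t=0$. The point $w_t$ moves by at most $24\|W_t\|^3/\nu\le24\nu\|W_t\|^2$, so (10) persists.

At a long step, any error of norm at most $\frac\kappa2\|W_t\|^4$ is allowed, while

$$\|\nabla P_\mu(w_t)-\nabla P_\mu(W_t)\|\le24\omega_t\|W_t\|^4\le\tfrac\kappa4\|W_t\|^4.$$

Use half of the allowance to cancel this difference, and the other half to shorten $\Delta_t=w_t-W_t$. This gives

$$\|\Delta_{t+1}\|\le\Big(\|\Delta_t\|-\tfrac\kappa4|\eta_t|\|W_t\|^4\Big)_+\le\omega_t\|W_t\|^2\big(1-6|\eta_t|\|W_t\|^2\big)_+\le\omega_t\|W_{t+1}\|^2.$$

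The last inequality follows by expanding $\|W_{t+1}\|^2$. By Step 2, we also have $\|W_{t+1}\|\le\|w_{t+1}\|+\|\Delta_t\|\le\nu^2$. This proves (10).

Together with Step 1, (10) yields $\|W_T(z)\|\le2\epsilon$ for all $z\in[-1,1]$ and all $\mu\in[2,3]$.

*Step 4: A degree bound.* The second coordinate $H(z)$ of $W_T(z)$ is a polynomial of degree at most $3^N$. Its derivative at zero is

$$H'(0)=\nu^{12}\prod_{t\ge\tau,\ t\text{ long}}(1-\mu s_t),\qquad s_t=\eta_t\|W_t(0)\|^2.$$

The orbit $W_t(0)$ stays on the first axis, so the numbers $s_t$ do not depend on $\mu$. Choose $\mu$ by (8). Bernstein's inequality gives

$$33^{-N}\nu^{12}\le2\cdot3^N\nu^{16}.$$

Thus $99^N\ge\nu^{-4}/2$, contradicting $100^N\le1/\nu$. ∎

### A.4 Proof of Theorem 3

In Appendix A.1, we may also require $B\ge\prod_{\lambda\in\Lambda}(1+1/\lambda)$. Every move of the truncated schedule is then made at a radius $r\ge\sigma/B$, so Lemma 1 applies.

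Steps 1–3 of Appendix A.2 hold uniformly for $q\in[1.1,1.25]$. Just before the last step, they give $e\le2C_1\sigma$ and $r\le\sigma$. Lemma 1 with $s=1$ now yields

$$\|x^T\|\le C\sigma^2,\qquad\|y^T\|\le Cr\big(\|\nabla Q(u)\|+r\big)\le C\sigma^2.$$

The schedule has $O(j_*)=O(\log\log(1/\sigma))$ steps without padding, and $O(q^{j_*})=O(\log(1/\sigma))$ steps with padding. ∎

## B Remaining Proofs

### B.1 Proof of Proposition 1

Use $h=h_0$ in every move. If $k\ge1$, precede each move by $\lceil2L^2(\alpha+1)\log(1/r)\rceil$ steps of size $1/L$.

The map $\Psi$ sends $\{\|u\|\le B\}$ into a smaller ball. For small $\rho$, the perturbed map (3) therefore preserves this ball. After $j$ moves the error is at most $C\rho(1+h_0)^{-j}$. So $O(\log(1/\epsilon))$ moves suffice, and each is preceded by at most $O(\log(1/\epsilon))$ short steps. ∎

### B.2 Proof of Theorem 4

We verify (A.1)–(A.2) for $f_n$, with $\alpha=2p-2$ and $P(y)=y^{2p}/(2p)$. Let $\phi(y)$ be the local minimizer of $f(\cdot,y)$, and put $g(y)=f(\phi(y),y)$. Both functions are smooth, with $\phi(y)=O(y^2)$ and $g'(y)=ay^{2p-1}+O(y^{2p})$ for some $a>0$.

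**Low-order scores vanish along the profile.** Put $\psi(y;Z)=\ell(\phi(y),y;Z)-\ell(0,0;Z)$. Since $\mathbb E\exp(-\psi)\le1$,

$$\mathbb E\big[\exp(-\psi)-1+\psi\big]\le\mathbb E\psi=O(y^{2p}).$$

The integrand is nonnegative. If $\psi(\cdot;Z)$ has a nonzero derivative of order below $p$ at $0$, then the integrand divided by $y^{2p}$ tends to infinity as $y\to0$. By Fatou's lemma, this has probability zero. Hence $\partial_y^j\psi(0;Z)=0$ almost surely for all $j<p$.

**Concentration.** Each derivative of $f_n-f$ has mean zero and variance $O(1/n)$, uniformly near $\theta^*$. So each fixed Sobolev norm of $f_n-f$ has second moment $O(1/n)$. By Sobolev embedding and Markov's inequality, with probability at least $1-\delta$,

$$\|f_n-f\|_{C^p}\le\varepsilon:=C_\delta n^{-1/2}=C_\delta\sigma^{p+1}.$$

Since $\nabla f(\theta^*)=0$ and $\nabla^2_{xy}f(\theta^*)=0$, this gives (A.1) for large $n$.

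**The sample profile.** Use the coordinates $v=x-\phi(y)$ and $y$. In them, $\nabla_vf(0,y)=0$ for every $y$, so

$$\partial_yf(v,y)=g'(y)+O(\|v\|^2).$$

The vanishing of the low-order scores gives

$$|\partial_y(f_n-f)(v,y)|\le C\varepsilon\big(|y|^{p-1}+\|v\|\big).$$

By strong convexity, the minimizer of $f_n(\cdot,y)$ has $\|v\|=O(\varepsilon)$. Evaluating both displays there, the sample profile $G_n$ satisfies

$$|G_n'(y)-ay^{2p-1}|\le C\big(y^{2p}+\varepsilon|y|^{p-1}+\varepsilon^2\big)\le C(|y|+\sigma)^{2p}.$$

This is (A.2). Theorem 3 now gives the result, since $\sigma^2=n^{-1/(p+1)}$. ∎

## C Discussion: An Inhomogeneous Example

Ho et al. [1, Appendix E] single out $(\theta_1^2+\theta_2^4)^2$ as a loss beyond their analysis. It also violates (A.1), because its stiffer direction flattens near the minimizer. Letting the short steps grow as well repairs this.

**Proposition 2.** *Let $f(x,y)=(b_1x^2+b_2y^4)^2$ with $b_1,b_2\in[1/L,L]$. For $\delta\in(0,1)$ and small $\rho$, there is a predetermined schedule, independent of $b_1$ and $b_2$, that converges linearly from every point with $|x|\le\rho^2$ and $\delta\rho\le|y|\le\rho$.*

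*Proof.* Use DEGD with $\alpha=6$, $P=y^8/8$ and $a=8b_2^2$, enlarging $L$ if necessary. Precede each move by $\lceil C\log(1/r)\rceil$ steps of size $cr^{-4}$.

Suppose that $|x|\le r^2$ and that $|y|$ is comparable to $r$. Then

$$\partial_xf=4b_1(b_1x^2+b_2y^4)\,x,\qquad\partial_yf=ay^7+8b_1b_2x^2y^3,$$

and the coefficient of $x$ in the first formula is comparable to $r^4$. For small $c$, each short step contracts $x$ by a fixed factor and changes $y$ by $O(r^3)$. For large $C$, the block ends with $|x|\le r^5$, having changed $y$ by $O(r^2)$.

The long step has size at most $r^{-6}$. It therefore satisfies (3) and leaves $|x|=O(r^3)$, which is below the square of the next radius.

Steps 1–3 of Appendix A.2 now apply. They keep $|u|$ bounded above and away from zero, so $|y|$ remains comparable to $r$. The count in Step 5 gives the linear rate. ∎
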